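# LARGE DEVIATIONS AND STRONG CONVERGENCE RATES FOR STOCHASTIC APPROXIMATION WITH MULTIPLE TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Robbins–Monro algorithm whose mean field is Lipschitz, dissipative and gradient-like, with finitely many zeros, all hyperbolic. The noise is sub-Gaussian and nondegenerate at the zeros, and may be discrete. For the gains $\gamma_0n^{-\alpha}$ we prove large deviation principles for the $n$th iterate. When $1/2<\alpha\le1$ and Smale's transversality condition holds, the speed is the sum of the gains and the rate function is constant on each unstable manifold. For the gain $\gamma_0/n$, under the usual condition for the central limit theorem, the mean square error is then $n^{-\min(1,\gamma_0\Lambda_*)+o(1)}$, where $\Lambda_*$ is the escape rate of the weakest accessible trap. When $\alpha\le1/2$ and the innovations are independent, and bounded or additive, the rate function involves the quasi-potential. Finally, for additive Gaussian noise, we determine the best exponent, over all gains decreasing to zero with infinite sum, for the probability of lying near the weakest trap. It is of order $\sqrt n$.

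## 1. Introduction

The zeros of a function $h:\mathbb R^d\to\mathbb R^d$ observed with noise are commonly sought through the recursion

$$Z_{n+1}=Z_n+\gamma_n[h(Z_n)+\varepsilon_{n+1}],\qquad n\ge1. \tag{1.1}$$

On the time scale $s_n=\sum_{k<n}\gamma_k$, it follows the flow $(\phi_t)$ of the equation

$$\dot z=h(z). \tag{1.2}$$

We call the stable zeros of (1.2) *targets* and the unstable ones *traps*.

When there are several targets, two facts are classical. The algorithm almost surely does not converge to a trap (Pemantle [22], Brandière and Duflo [6]). Given that it converges to a particular target, it satisfies the same central limit theorem as if that target were the only one (Pelletier [21]). Neither fact says how long the choice of a target takes. They therefore give neither the mean square error nor the probability that $Z_n$ is still far from its limit.

We compute the exponents of these quantities. For a zero $z$, let $\Lambda(z)$ be the sum of the positive real parts of the eigenvalues of $Dh(z)$, counted with multiplicity. Thus $\Lambda=0$ at a target. Informally, our result is

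$$\ln P(Z_n\approx x)\approx-\min_z\Big[\Lambda(z)\,s_n+\frac{Q(z,x)}{\gamma_n}\Big], \tag{1.3}$$

where $Q$ is the quasi-potential and $z$ runs over the zeros that the algorithm can reach. The cheapest way to be at $x$ is to wait at one zero from the beginning and to leave it at the last moment. For $\gamma_n=\gamma_0n^{-\alpha}$, the two terms of (1.3) have the same order when $\alpha=1/2$.

**1.1. *Fast gains and strong convergence rates.*** For $\alpha>1/2$, waiting at a trap is much cheaper than moving against the flow. Assuming that stable and unstable manifolds meet transversally, Theorem 1 gives a large deviation principle with speed $s_n$ for martingale noise.

Theorem 2 draws the consequences for the gain $\gamma_0/n$. Let $\Lambda_*$ be the smallest value of $\Lambda$ at an accessible trap. Under the condition of the central limit theorem of [21], the rescaled error has converging moments of order $p\ge1$ when $p<2\gamma_0\Lambda_*$, and diverging moments when $p>2\gamma_0\Lambda_*$. A gain that is optimal for the limiting variance can thus give a mean square error of much larger order than $1/n$.

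Earlier estimates concern the probability of remaining near a target once the algorithm is there [17, 19], or the time needed to leave a saddle point [14, 16]. The role of $\Lambda$ as an escape rate is known for diffusions with a small constant noise (Kifer [18]; see also Bakhtin and Chen [4]), and for smooth densities transported by a Morse–Smale gradient flow (Dang and Rivière [7]). For generalized Pólya urns, Franchini [10] found that the rate function at speed $n$ can vanish on whole intervals between the zeros. Theorem 1 describes this slower regime for (1.1).

The law of $Z_n$ may be purely atomic, so the volume of the set of points that linger near a trap does not bound the probability of lingering. We estimate instead the mass of thin neighborhoods of Lipschitz graphs, and carry this estimate from one trap to the next. Testing against stable leaves is an idea from hyperbolic dynamics (see Gouëzel and Liverani [12]). The induction is modeled on the propagation of microlocal regularity along a Morse–Smale flow, as in [7].

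**1.2. *Slow gains and the best exponent.*** Large deviations of (1.1) over bounded intervals of ODE time, and escape from a target, are treated in [1, 9, 15], following Freidlin and Wentzell [11]. The long-run distribution for a constant gain is studied in [2]. For strongly convex problems, the last iterate has exponentially small tails [3].

Theorem 3 proves (1.3) for $\alpha\le1/2$, with independent innovations that are bounded or additive. At $\alpha=1/2$ both terms are present in the rate function.

Large gains send the algorithm back to the traps, and small gains let it stay there. Theorem 4 solves this trade-off for additive Gaussian noise. No gain decreasing to zero with infinite sum brings the probability of lying near a trap below $\exp(-C\sqrt n)$. At the weakest trap we find the best constant $C$ and a gain that attains it.

The estimates of probabilities are logarithmic; we do not compute prefactors. To our knowledge, the four theorems are new.

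## 2. Main results

The algorithm (1.1) is adapted to a filtration $(\mathscr F_n)$, and $Z_1$ is deterministic. Except in Theorem 4, $\gamma_n=\gamma_0n^{-\alpha}$ with $\gamma_0>0$ and $0<\alpha\le1$.

**(A1) Assumptions about the function $h$.**

(i)  $h$ is $C^2$ and globally Lipschitz, and $\langle h(x),x\rangle\le b_0-a_0|x|^2$ for some $a_0,b_0>0$.

(ii) $h$ has finitely many zeros. At each of them, $Dh$ has no eigenvalue on the imaginary axis.

(iii) There are a $C^1$ function $V$ and $c>0$ such that $\langle\nabla V,h\rangle\le-c(|\nabla V|^2+|h|^2)$.

**(A2) Assumptions about the noise.**

(i) For a constant $K$ and all $v\in\mathbb R^d$, $E(e^{\langle v,\varepsilon_{n+1}\rangle}\mid\mathscr F_n)\le e^{K|v|^2}$.

(ii) For each zero $z$, there is a positive definite matrix $\Gamma_z$ such that
$$\|E(\varepsilon_{n+1}\varepsilon_{n+1}^T\mid\mathscr F_n)-\Gamma_z\|\le\omega(|Z_n-z|+1/n),$$
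where $\omega$ is deterministic and $\omega(0+)=0$.

Under (A1), every forward orbit and every bounded backward orbit of (1.2) converges to a zero. We write $W^s(z)$ and $W^u(z)$ for the stable and unstable manifolds of $z$.

As in [5], we single out the zeros that can be reached at late times. A zero $z$ is *accessible* if, for every neighborhood $O$ of $z$, $P(Z_n\in O)>0$ for infinitely many $n$. The set of accessible zeros is denoted by $\mathcal Z$.

COMMENTS ON THE ASSUMPTIONS. (a) Condition (A1)(iii) holds when $h=-\nabla V$.

(b) Condition (A2)(i) makes the noise a martingale difference sequence. It requires neither independence nor a density.

(c) If the conditional law of the noise has full support, all zeros are accessible. In general, our exponents depend on the initial value only through $\mathcal Z$.

### 2.1. *Gains with $1/2<\alpha\le1$*

**(A3) Transversality.** For any two zeros $z$ and $z'$, the manifolds $W^u(z')$ and $W^s(z)$ intersect transversally.

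This is Smale's condition. It is generic [20], and automatic when $d=1$.

**THEOREM 1 (Large deviations at speed $s_n$).** *Assume (A1)–(A3) and $1/2<\alpha\le1$. Then $(Z_n)$ satisfies the large deviation principle with speed $s_n$ and good rate function*

$$I(x)=\min\{\Lambda(z):z\in\mathcal Z,\ x\in\overline{W^u(z)}\},\qquad\min\emptyset=+\infty.$$

*The function $I$ is constant on each unstable manifold.*

Set $\zeta=1/(2\gamma_0)$ if $\alpha=1$, and $\zeta=0$ otherwise. Let $-L$ be the largest real part of an eigenvalue of $Dh$ at an accessible target. When $L>\zeta$, Theorem 1 of [21] states that, given $\{Z_n\to a\}$,

$$\gamma_n^{-1/2}(Z_n-a)\Rightarrow N_a\sim\mathscr N(0,\Sigma_a), \tag{2.1}$$

for each target $a$ for which this event has positive probability. Here $(Dh(a)+\zeta I)\Sigma_a+\Sigma_a(Dh(a)+\zeta I)^T=-\Gamma_a$.

**THEOREM 2 (Strong convergence rates).** *Assume (A1)–(A3) and $1/2<\alpha\le1$. Suppose that some trap is accessible, and let $\Lambda_*$ be the minimum of $\Lambda$ over the accessible traps.*

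(i) *$Z_n$ converges almost surely to a target $Z_\infty$. For every sufficiently small $r>0$,*
$$\lim_{n\to\infty}\frac1{s_n}\ln P\Big(\sup_{k\ge n}|Z_k-Z_\infty|>r\Big)=-\Lambda_*.$$

(ii) *Let $L>\zeta$ and $p\ge1$. If $\alpha<1$, or if $\alpha=1$ and $p<2\gamma_0\Lambda_*$, then*
$$\gamma_n^{-p/2}E|Z_n-Z_\infty|^p\longrightarrow\sum_aP(Z_\infty=a)\,E|N_a|^p.$$
*If $\alpha=1$ and $p\ge2\gamma_0\Lambda_*$, then*
$$E|Z_n-Z_\infty|^p=n^{-\gamma_0\Lambda_*+o(1)}.$$

REMARK. Take $d=1$, Gaussian noise and $h=-V'$ satisfying (A1), where $V$ is a double well with $V''=2$ at the minima and $V''=-1$ at the maximum. The gain $1/(2n)$ minimizes the limiting variance of $\sqrt n(Z_n-Z_\infty)$. Its mean square error is $n^{-1/2+o(1)}$.

### 2.2. *Gains with $\alpha\le1/2$, and arbitrary gains*

The whole distribution of the noise now matters, so we specify it.

**(A4) Independent innovations.** We have $\varepsilon_{n+1}=G(Z_n)\xi_{n+1}$, with the following properties.

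(i) The $\xi_n$ are identically distributed, centered, sub-Gaussian vectors of some $\mathbb R^m$, and $\xi_{n+1}$ is independent of $\mathscr F_n$.

(ii) $G$ is bounded and Lipschitz, and $G(z)\operatorname{Cov}(\xi_n)G(z)^T$ is invertible at each zero $z$.

(iii) Either $\xi_n$ is bounded or $G$ is constant.

Assumption (A4) implies (A2). It covers stochastic gradient descent for $V=m^{-1}\sum_iV_i$, provided that the vectors $\nabla V_i-\nabla V$ are bounded and Lipschitz and span $\mathbb R^d$ at each critical point.

Let $\mathcal L(w)=\sup_v[\langle v,w\rangle-\ln Ee^{\langle v,\xi_n\rangle}]$, and define

$$S_T(x,y)=\inf\Big\{\int_0^T\mathcal L(w_t)\,dt:\ \dot\psi=h(\psi)+G(\psi)w,\ \psi_0=x,\ \psi_T=y\Big\},\qquad Q=\inf_{T\ge0}S_T.$$

**THEOREM 3 (Large deviations at speed $1/\gamma_n$).** *Assume (A1), (A4) and $0<\alpha\le1/2$. Set $\theta=2\gamma_0^2$ if $\alpha=1/2$, and $\theta=\infty$ otherwise. Then $(Z_n)$ satisfies the large deviation principle with speed $1/\gamma_n$ and good rate function*

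$$I(x)=\min_{z\in\mathcal Z}\,[\theta\Lambda(z)+Q(z,x)],\qquad\text{with }\infty\cdot0=0.$$

For a trap $z$, let $Q_z$ be the minimum of $Q(a,z)$ over the targets $a$.

**THEOREM 4 (Optimal exponent).** *Assume (A1), and let the $\varepsilon_n$ be independent with a common nondegenerate centered Gaussian law. Let $z$ be a trap.*

(i) *For every positive nonincreasing sequence $\gamma_n\to0$ with $\sum\gamma_n=\infty$, and every $r>0$,*
$$\liminf_{n\to\infty}\frac1{\sqrt n}\ln P(|Z_n-z|\le r)\ge-\sqrt{2\Lambda(z)Q_z}.$$

(ii) *If $z$ minimizes $\Lambda$ among the traps, then for $\gamma_n=\sqrt{Q_z/(2\Lambda(z)n)}$,*
$$\lim_{r\to0}\limsup_{n\to\infty}\frac1{\sqrt n}\ln P(|Z_n-z|\le r)=-\sqrt{2\Lambda(z)Q_z}.$$

REMARK. For a one-dimensional double well with noise variance $\sigma^2$ and smaller barrier height $H$, we have $Q_z=2H/\sigma^2$ and $\Lambda=|V''(z)|$. The best exponent is $2\sqrt{\Lambda Hn}/\sigma$, attained by $\gamma_n=\sigma^{-1}\sqrt{H/(\Lambda n)}$.

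## 3. Proofs

Section 3.1 states three preliminary results, established in Sections 3.2–3.4. Sections 3.5–3.8 contain the proofs of Theorems 1–4. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.1. *Preliminary results*

We assume (A1) and (A2). For $s_n\le t<s_{n+1}$, put $Z(t)=Z_n$, $\mathscr F(t)=\mathscr F_n$ and $\gamma(t)=\gamma_n$. The fluctuations have size $\ell(t)=\gamma(t)^{1/2}$, and $\ell(t+T)/\ell(t)\to e^{-\zeta T}$. Set

$$\Delta(t,T)=\frac{Z(t+T)-\phi_T(Z(t))}{\ell(t)}.$$

#### 3.1.1. *Basic estimates*

**LEMMA 5.** (i) *There is $\beta>0$, equal to $\alpha$ if $\alpha<1$, such that $E\exp(cn^\beta|Z_n|^2)\le\exp(Cn^\beta)$ for large $n$.*

(ii) *For each $T$ and $R$ there is $c>0$ such that, on $\{|Z(t)|\le R\}$,*
$$E\Big[\exp\Big(c\sup_{u\le T}|\Delta(t,u)|^2\Big)\Bigm|\mathscr F(t)\Big]\le2.$$

(iii) *Let $z$ be a zero and $A=Dh(z)$. As $t\to\infty$ and $r\to0$, the law of $\Delta(t,T)$ given $\mathscr F(t)$ converges weakly, uniformly on $\{|Z(t)-z|\le r\}$, to the centered Gaussian law with covariance*
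$$\int_0^Te^{-2\zeta u}e^{A(T-u)}\Gamma_z\,(e^{A(T-u)})^T\,du.$$

By (i), all moments of $Z_n$ are bounded for large $n$.

Part (ii) gives the usual lock-in estimate. Let $O$ be a neighborhood of a target. Choose $T$ and a small ball $B$ around the target so that $\phi_T$ maps $B$ into the ball of half the radius, and so that the orbits from $B$ stay at a positive distance from $O^c$. Then, on $\{Z(t)\in B\}$,

$$P(Z(u)\notin O\text{ for some }u\ge t\mid\mathscr F(t))\le2\sum_{j\ge0}e^{-c/\gamma(t+jT)}\longrightarrow0. \tag{3.1}$$

Call a function of $t$ *negligible* if it is $O(e^{-\mu t})$ for every $\mu$. When $\alpha>1/2$, the right side of (3.1) is negligible. So are

$$P(|Z(t)|>R_0)\quad\text{and}\quad P(\ell(t)|\Delta(t,T)|>\rho), \tag{3.2}$$

for a suitable $R_0$ and all $T,\rho>0$. They remain negligible after multiplication by any power of $1/\ell(t)$.

#### 3.1.2. *Near a trap*

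Let $z$ be a trap, taken as the origin, and write $\Lambda=\Lambda(z)$. Decompose $A=Dh(z)$ as $A_s\oplus A_u$ on the stable and unstable spaces $E^s\oplus E^u$. Let $q=\dim E^u$, and use a Euclidean norm making the two spaces orthogonal. Write $Z(t)=(x(t),y(t))$ in these coordinates.

For $g:E^s\to E^u$, define

$$w_g(t)=\frac{y(t)-g(x(t))}{\ell(t)},\qquad\Psi_g(t)=\ell(t)^{-q}e^{-|w_g(t)|}.$$

We recall Hadamard's graph transform. Take $T\ge1$ with $\|e^{A_sT}\|\le1/4$ and $\|e^{-A_uT}\|\le1/4$. Take $\kappa\le1/4$ and a small $\eta\le\kappa/4$. Let $B$ be the open ball of radius $r$ around $z$, so small that $\bar B$ contains no other zero.

For small $r$, cutting off $\phi_T-e^{AT}$ produces a $C^1$ diffeomorphism $F=e^{AT}+f$ of $\mathbb R^d$. It equals $\phi_T$ near $\bar B$, and $\operatorname{Lip}f\le\eta$.

Call $g$ *admissible* if it is $\kappa$-Lipschitz. For such a $g$, the equation

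$$y=e^{-A_uT}\big[g(e^{A_sT}x+f_s(x,y))-f_u(x,y)\big]$$

has a unique solution $y=g_1(x)$, by the contraction principle. The function $g_1$ is admissible, its graph is $F^{-1}(\operatorname{graph}g)$, and $|g_1(0)|\le|g(0)|$. Let $g_k$ be the $k$th iterate, with $g_0=g$. On an admissible graph, $F$ at least halves the differences of $x$-coordinates. Hence

$$|F^ja-F^jb|\le2^{1-j}|a-b|\qquad(a,b\in\operatorname{graph}g_k,\ 0\le j\le k). \tag{3.3}$$

**PROPOSITION 6 (Escape rate).** *Let $\delta>0$. One can choose $T$, $\kappa$, an arbitrarily small $r$, and $t_*$ so that the following holds for all admissible $g$ and all $t\ge t_*$. On $\{Z(t)\in B\}$,*

$$E[\Psi_g(t+T)\mid\mathscr F(t)]\le e^{-(\Lambda-\delta)T}\,\Psi_{g_1}(t). \tag{3.4}$$

*On $\{Z(t)\in B,\ |w_{g_1}(t)|\le1\}$,*

$$P\Big(|w_g(t+T)|\le1,\ \ell(t)|\Delta(t,T)|\le\frac r{16}\Bigm|\mathscr F(t)\Big)\ge e^{-(\Lambda+\delta)T}\Big(\frac{\ell(t+T)}{\ell(t)}\Big)^q. \tag{3.5}$$

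Iterate (3.4) for a constant function $g\equiv y_0$, and integrate over $|y_0|\le r+1$. The integral of $\Psi_g$ is bounded below when the algorithm is in $B$. Thus, for $t\ge t_*$,

$$P(Z(t+jT)\in B\text{ for }0\le j\le k\mid\mathscr F(t))\le C\ell(t)^{-q}e^{-(\Lambda-\delta)kT}. \tag{3.6}$$

**PROPOSITION 7 (Lower bounds).** *Let $z\in\mathcal Z$, and let $O$ be a neighborhood of $z$. If $z$ is a target, then $\liminf_tP(Z(t)\in O)>0$. If $z$ is a trap, then*
$$\liminf_{t\to\infty}t^{-1}\ln P(Z(t)\in O)\ge-\Lambda(z).$$
*If $\alpha>1/2$, the last inequality holds for every open set $O$ that meets $W^u(z)$.*

### 3.2. *Proof of Lemma 5*

(i) For large $n$, the vector $m_n=Z_n+\gamma_nh(Z_n)$ satisfies $|m_n|^2\le(1-a_0\gamma_n)|Z_n|^2+C\gamma_n$. Write $e^{\tau|x|^2}=Ee^{\sqrt{2\tau}\langle N,x\rangle}$ with $N$ standard Gaussian. For $4K\tau\gamma_n^2<1$, (A2)(i) gives

$$E(e^{\tau|Z_{n+1}|^2}\mid\mathscr F_n)\le(1-4K\tau\gamma_n^2)^{-d/2}\exp\frac{\tau|m_n|^2}{1-4K\tau\gamma_n^2}.$$

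Take $\tau_n=cn^\beta$, with $c$ small and, if $\alpha=1$, with $\beta$ small. For $\tau=\tau_{n+1}$ and $n\ge n_0$, the right side is at most $\exp[(1-a_0\gamma_n/2)\tau_n|Z_n|^2+C\tau_n\gamma_n]$. By Jensen's inequality, $M_n=\ln Ee^{\tau_n|Z_n|^2}$ satisfies

$$M_{n+1}\le(1-a_0\gamma_n/2)M_n+C\tau_n\gamma_n.$$

Applying the first display $n_0$ times shows that $M_{n_0}<\infty$ for small $c$. Therefore $M_n=O(\tau_n)$.

(ii) By Gronwall's lemma, $\ell(t)\sup_u|\Delta(t,u)|$ is at most $C\gamma(t)$ plus $C$ times the largest norm of the partial sums of $\gamma_k\varepsilon_{k+1}$ over the interval. These sums form a sub-Gaussian martingale with variance parameter $O(\gamma(t))$, and the exponential maximal inequality applies. This argument only requires the gains to be nonincreasing.

(iii) Let $t\to\infty$ and $Z(t)\to z$ along any sequence of conditional laws. The difference $e_k$ between $Z_k$ and the orbit started at $Z(t)$ satisfies

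$$e_{k+1}=(I+\gamma_kA)e_k+\gamma_k\varepsilon_{k+1}+\gamma_k\,o_P(\ell(t)),$$

uniformly over the interval, by (ii) and the continuity of $Dh$. After solving this recursion, the martingale central limit theorem [13, Corollary 3.1] applies. The conditional covariances converge by (A2)(ii), and Lindeberg's condition follows from (A2)(i). Since the sequence was arbitrary, the convergence is uniform. □

### 3.3. *Proof of Proposition 6*

*Step 1 (Linearization).* Write $w=w_{g_1}(t)$ and $\Delta=\Delta(t,T)$. Then $Z(t)=p+\ell(t)(0,w)$ with $p\in\operatorname{graph}g_1$. On $\{Z(t)\in B\}$,

$$Z(t+T)=F(p)+\ell(t)\big[(0,e^{A_uT}w)+\Delta+e\big],\qquad|e|\le\eta|w|,$$

and $F(p)\in\operatorname{graph}g$. Let $\Delta_u$ be the component of $\Delta$ in $E^u$. Set $M=e^{(A_u+\zeta I)T}$ and $N=e^{-A_uT}\Delta_u$. We obtain

$$w_g(t+T)=M(w+N)+e',\qquad|e'|\le\eta'(|w|+|\Delta|). \tag{3.7}$$

For fixed $T$, the number $\eta'$ tends to zero as $\kappa\to0$ and $t\to\infty$, independently of $g$. Note that $\|M^{-1}\|\le1/4$ and $\det M=e^{(\Lambda+q\zeta)T}$.

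*Step 2 (The Gaussian case).* By Lemma 5(iii), the conditional law of $N$ approaches that of a centered Gaussian vector $N_T$ with covariance

$$\int_0^Te^{-2\zeta s}e^{-A_us}\,\Gamma_{uu}\,(e^{-A_us})^T\,ds,$$

where $\Gamma_{uu}$ is the block of $\Gamma_z$ on $E^u$. This matrix is bounded above and below uniformly in $T\ge1$. Hence the density $f_T$ of $N_T$ satisfies $f_T(v)\le Ce^{-|v|}$ everywhere, and $f_T(v)\ge c$ for $|v|\le2$.

A change of variables now gives a constant $C_1\ge1$, *independent of $T$*, such that

$$Ee^{-|M(w+N_T)|}=\frac1{\det M}\int e^{-|v|}f_T(M^{-1}v-w)\,dv\le\frac{C_1e^{-|w|}}{\det M}, \tag{3.8}$$

$$P(|M(w+N_T)|<1/2)\ge\frac1{C_1\det M}\qquad(|w|\le1). \tag{3.9}$$

Fix $T$ so large that $e^{\delta T}\ge4C_1$.

*Step 3 (Conclusion).* If $\eta'\le1$, then (3.7) gives $|w_g(t+T)|\ge2|w|-C_T|\Delta|$. By Lemma 5(ii),

$$E[e^{-|w_g(t+T)|}\mid\mathscr F(t)]\le C_Te^{-2|w|}.$$

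This is at most $e^{-|w|}/\det M$ once $|w|$ exceeds some $R_T$.

For $|w|\le R_T$, use (3.7), (3.8) and Lemma 5(iii). Choosing $\kappa$ small, then $r$ small and $t_*$ large, bounds the same expectation by $2C_1e^{-|w|}/\det M$. Since $(\ell(t)/\ell(t+T))^q\to e^{q\zeta T}$, this proves (3.4).

Likewise, (3.7) and (3.9) bound the probability in (3.5) below by $1/(2C_1\det M)$, after increasing $t_*$ so that $\ell(t)|\Delta|>r/16$ has sufficiently small conditional probability. This proves (3.5). □

### 3.4. *Proof of Proposition 7*

For a target, use accessibility and (3.1). Now let $z$ be a trap.

*Step 1 (Steering).* Near $z$ and for large $n$, each one-dimensional projection of the noise has conditional mean zero, variance bounded below, and bounded fourth moment. The Paley–Zygmund inequality gives $c_0,K_0,r_0>0$ such that, on $\{|Z_n-z|\le r_0\}$,

$$P(\langle\varepsilon_{n+1},e\rangle\ge2c_0,\ |\varepsilon_{n+1}|\le K_0\mid\mathscr F_n)\ge c_0$$

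for every $\mathscr F_n$-measurable unit vector $e$. Decrease $r_0$ so that $|h|\le c_0$ on this ball.

Let $|p-z|\le r_0/4$, and let $e$ point from $Z_n$ to $p$. On the event above, $d_n=|Z_n-p|$ satisfies

$$d_{n+1}^2\le d_n^2-2c_0\gamma_nd_n+C\gamma_n^2.$$

If these events occur at each step, $d_n$ decreases by at least $c_0\gamma_n/2$ per step until it is $O(\gamma_n)$. It then remains $O(\gamma_n)$, because $\gamma_{n+1}/\gamma_n\to1$.

By accessibility, we can start this procedure with positive probability at a large fixed index, within $r_0/4$ of $z$. Thus, for all large $t_1$,

$$\inf_{t\in[t_1,t_1+T]}\ \inf_{|p-z|\le r_0/4}P(|Z(t)-p|\le C\gamma(t))>0. \tag{3.10}$$

*Step 2 (Tubes).* Apply Proposition 6 with $r\le r_0$. For admissible $g$ with $|g(0)|\le r/4$, let

$$\mathcal E_g(t)=\{|x(t)|\le r/4,\ |w_g(t)|\le1\},\qquad m(t)=\inf_g\ell(t)^{-q}P(\mathcal E_g(t)).$$

For large $t$, the event $\mathcal E_{g_1}(t)$ implies that $Z(t)\in B$ and that the $x$-coordinate of $F(Z(t))$ has norm at most $r/8$. Hence (3.5) yields $m(t+T)\ge e^{-(\Lambda+\delta)T}m(t)$. Applying (3.10) with $p=(0,g(0))$, we get $m(t)\ge ce^{-(\Lambda+\delta)t}$ for large $t$.

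Fix $k\ge0$, $|y_*|\le r/8$ and $0<\rho'\le r/8$. For $g\equiv y_0$ with $|y_0-y_*|\le\rho'$, the same argument gives

$$P\Big(\bigcap_{j\le k}\mathcal E_{g_j}(t-jT)\Big)\ge c\,\ell(t)^qe^{-(\Lambda+\delta)t}.$$

These events are disjoint when $y_0$ runs over a grid of mesh $3\ell(t)$. Summing, we obtain

$$P\big(Z(t-jT)\in B\text{ for }0\le j\le k,\ |y(t)-y_*|\le2\rho'\big)\ge ce^{-(\Lambda+\delta)t}. \tag{3.11}$$

Since $r$ and $\delta$ are arbitrarily small, the assertion for neighborhoods of $z$ follows.

*Step 3 (The unstable manifold).* Let $\alpha>1/2$ and $p\in O\cap W^u(z)$. By Lemma 5(ii), we may replace $p$ by $\phi_{-s}(p)$, and $O$ by a small neighborhood of that point. We may therefore assume that the backward orbit of $p$ stays within $r/8$ of $z$. Let $y_*$ be the $y$-coordinate of $p$.

By (3.3) with $g\equiv y_*$, the point $p$ is the only one with this $y$-coordinate whose backward $F$-orbit stays in $\bar B$. By compactness, if $k$ is large and $\rho,\rho'$ are small, the event in (3.11) forces $Z(t)\in O$, unless one of its $k$ steps differs from $\phi_T$ by more than $\rho$. That exception is negligible by (3.2). □

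### 3.5. *Proof of Theorem 1*

The lower bound is Proposition 7. For the upper bound, fix $\lambda>0$.

#### 3.5.1. *Thin pairs*

Let $E$ be a linear subspace. A set $S$ is *$(E,\kappa)$-flat* if $\operatorname{dist}(a-b,E)\le\kappa|a-b|$ for all $a,b\in S$. For $\kappa<1$, Kirszbraun's theorem extends such a set to a graph over the whole of $E$ that is still $(E,\kappa)$-flat.

We call the pair $(p,E)$ *thin* if there are a ball $O$ centered at $p$ and constants $\kappa\in(0,1)$ and $C$ such that

$$P\big(Z(t)\in O,\ \operatorname{dist}(Z(t),S)\le\ell(t)\big)\le C\ell(t)^{\operatorname{codim}E}e^{-\lambda t} \tag{3.12}$$

for all $t$ and all $(E,\kappa)$-flat sets $S$. It suffices to check this for large $t$. For $E=\mathbb R^d$, it says that $P(Z(t)\in O)\le Ce^{-\lambda t}$.

**LEMMA 8.** *Let $(p,E)$ be thin, with ball $O$, and let $O'$ be the concentric ball of half the radius.*

(i) *If $S\cap O$ is $(E,\kappa)$-flat and $\rho\ge\ell(t)$, then*
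$$P(Z(t)\in O',\ \operatorname{dist}(Z(t),S)\le\rho)\le C\rho^{\operatorname{codim}E}e^{-\lambda t}.$$

(ii) *Every pair sufficiently close to $(p,E)$ is thin. So is $(p,E')$ for every $E'\supset E$.*

(iii) *The pair $(\phi_T(p),D\phi_T(p)E)$ is thin for every $T>0$.*

PROOF. (i) The $\rho$-neighborhood of a flat graph over $E$ is covered by the $\ell(t)$-neighborhoods of $O((\rho/\ell(t))^{\operatorname{codim}E})$ of its translates. This proves the bound, even with $O$ in place of $O'$, when all of $S$ is flat. Taking $S=\{p\}$ gives $P(Z(t)\in O)\le Ce^{-\lambda t}$, which settles the case where $\rho$ exceeds a quarter of the radius of $O$. For smaller $\rho$, only $S\cap O$ matters.

In particular, thinness does not depend on the Euclidean norm used.

(ii) For the first assertion, halve $O$ and $\kappa$. For the second, slice a flat graph over $E'$ along translates of $E$. The slices are $(E,\kappa)$-flat. A bounded part of the graph lies within $C\ell(t)$ of $O(\ell(t)^{\dim E-\dim E'})$ slices. Apply (i) to each.

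(iii) Put $p'=\phi_T(p)$ and $E'=D\phi_T(p)E$. Choose $r'$ and $\kappa'$ so small that $\phi_{-T}$ maps $B(p',3r')$ into $O'$, and maps its $(E',\kappa')$-flat subsets to $(E,\kappa)$-flat sets. Let $S$ be $(E',\kappa')$-flat, and set $\tilde S=\phi_{-T}(S\cap B(p',3r'))$ and $\Delta=\Delta(t,T)$.

Suppose that $Z(t+T)$ lies in $B(p',r')$ and within $\ell(t+T)$ of $S$. For large $t$, outside the negligible event $\{\ell(t)|\Delta|>r'\}$, we then have

$$Z(t)\in O',\qquad\operatorname{dist}(Z(t),\tilde S)\le C\ell(t)(1+|\Delta|).$$

Split according to the integer part $j$ of $|\Delta|$. By (i) and Lemma 5(ii), the probability is at most

$$C\sum_{j\ge0}e^{-cj^2}\big((j+2)\ell(t)\big)^{\operatorname{codim}E}e^{-\lambda t}.$$

Since $\ell(t)\le C\ell(t+T)$, this gives (3.12) at $(p',E')$. □

#### 3.5.2. *Passing through a trap*

**LEMMA 9.** *Let $z$ be a trap with $\Lambda(z)>\lambda$. If $(p,T_pW^s(z))$ is thin for every $p\in W^s(z)\setminus\{z\}$, then $(z,E^s)$ is thin.*

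PROOF. Apply Proposition 6 with $\lambda<\Lambda':=\Lambda(z)-\delta$.

*Step 1 (The entrance region).* Let $\mathcal K$ be the set of $p\in\phi_T(B^c)$ such that $F^j(p)\in\bar B$ for all $j\ge0$. It is a compact, possibly empty, subset of $W^s(z)\setminus\{z\}$.

Fix $p\in\mathcal K$. Consider chords of graphs of $g_k$, with $g$ admissible, $k\to\infty$, and both endpoints tending to $p$. By (3.3), any limit direction $e$ satisfies $|DF^j(p)e|\le2^{1-j}$ for all $j$. Hence $e\in T_pW^s(z)$. Thus, in a small ball around $p$ and for large $k$, all these graphs are as flat as the thinness of $(p,T_pW^s(z))$ requires.

Cover $\mathcal K$ by finitely many of the corresponding half-balls, with union $\mathcal O$. Apply Lemma 8(i) with $\rho=(j+1)\ell(t)$, and sum against $e^{-j}$. We obtain $k_0$ such that

$$E[\Psi_{g_k}(t)1_{\{Z(t)\in\mathcal O\}}]\le Ce^{-\lambda t}\qquad(k\ge k_0,\ g\text{ admissible}). \tag{3.13}$$

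Call $(p_j)$ a *$\rho$-orbit* if $|p_{j+1}-\phi_T(p_j)|\le\rho$ for all $j$. By compactness, we can increase $k_0$, and then choose $\rho>0$ and a ball $O\subset B$ around $z$, so that:

(a) every $\rho$-orbit with $p_0\notin B$ and $p_1,\dots,p_{k_0+1}\in B$ has $p_1\in\mathcal O$;

(b) no $\rho$-orbit goes from $B^c$ to $O$ in at most $k_0+1$ steps.

*Step 2 (The last entrance).* For large $t$, put $t_j=t-jT$, and let $j_*$ satisfy $t_{j_*}\in[t_*,t_*+T)$. The event $\{Z(t)\in B\}$ is the union of the events

$$\mathcal A_k=\{Z(t_j)\in B\text{ for }0\le j\le k,\ Z(t_{k+1})\notin B\},\qquad0\le k\le j_*, \tag{3.14}$$

where the last condition is omitted for $k=j_*$. For admissible $g$, we bound $b_k=E[\Psi_g(t)1_{\mathcal A_k}1_{\{Z(t)\in O\}}]$.

For $k\le k_0$, $b_k$ is negligible by (b) and (3.2). For $k=j_*$, iterating (3.4) gives $b_k\le Ce^{-\Lambda't}$.

Let $k_0<k<j_*$. On the part where $Z(t_k)\in\mathcal O$, apply (3.4) $k$ times and then (3.13). On the other part, (a) shows that one of the steps between $t_{k+1}$ and $t_{k-k_0}$ differs from $\phi_T$ by more than $\rho$. This event belongs to $\mathscr F(t_{k-k_0})$. There we apply (3.4) $k-k_0$ times, bound $\Psi$ by $\ell^{-q}$, and use (3.2). Together, the two parts give

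$$b_k\le Ce^{-\Lambda'kT}e^{-\lambda t_k}=Ce^{-(\Lambda'-\lambda)kT}e^{-\lambda t}.$$

Summing over $k$ yields $E[\Psi_g(t)1_{\{Z(t)\in O\}}]\le Ce^{-\lambda t}$, uniformly in $g$. An $(E^s,\kappa/2)$-flat set lies in an admissible graph, and $|w_g(t)|\le2$ when $Z(t)$ is within $\ell(t)$ of that graph. This proves (3.12). □

#### 3.5.3. *Conclusion*

We use two forms of the inclination lemma [20]:

- If $p\in W^u(z')$ and $E$ is a complement of $T_pW^u(z')$, then $D\phi_{-t}(p)E\to E^s(z')$ as $t\to\infty$.
- If $W^u(z')$ meets $W^s(z)$ transversally at some point, then $W^u(z)\subset\overline{W^u(z')}$.

The first fact and Lemma 8(ii)–(iii) give the following implication:

$$(z',E^s(z'))\text{ thin},\quad p\in W^u(z'),\quad E+T_pW^u(z')=\mathbb R^d\quad\Longrightarrow\quad(p,E)\text{ thin}. \tag{3.15}$$

By (3.2), every pair with $|p|>R_0$ is thin. By Lemma 8(iii), so is every pair whose base point has an unbounded backward orbit.

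Write $z'\rightsquigarrow z$ if $z'=z$ or if a finite succession of connecting orbits leads from $z'$ to $z$. Set

$$I_0(z)=\min\{\Lambda(z'):z'\in\mathcal Z,\ z'\rightsquigarrow z\}.$$

We claim that $(z,E^s(z))$ is thin whenever $I_0(z)>\lambda$. We argue by induction, taking the zeros in decreasing order of $V$.

If $z$ is not accessible, the claim is immediate. Otherwise $\Lambda(z)\ge I_0(z)>\lambda$, so $z$ is a trap. Let $p\in W^s(z)\setminus\{z\}$. Either its backward orbit is unbounded, or $p\in W^u(z')$ with $V(z')>V(z)$ and $I_0(z')\ge I_0(z)$. In the second case, the induction hypothesis, (A3) and (3.15) apply. In both cases $(p,T_pW^s(z))$ is thin, and Lemma 9 proves the claim.

By (3.15), the pair $(x,\mathbb R^d)$ is now thin whenever $x\in W^u(z)$ and $\lambda<I_0(z)$. It is thin for every $\lambda$ when $x$ belongs to no unstable manifold. The second form of the inclination lemma gives $I(x)\le I_0(z)$ on $W^u(z)$.

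Consequently, every $x$ with $I(x)>\lambda$ has a neighborhood of probability $O(e^{-\lambda t})$. A finite covering and (3.2) give the upper bound for closed sets. Comparison with the lower bound forces $I=I_0(z)$ on $W^u(z)$. Finally, the level sets of $I$ are finite unions of the compact sets $\overline{W^u(z)}$. □

### 3.6. *Proof of Theorem 2*

Let $\mathcal T$ be the set of accessible targets, and let $D(t)=\operatorname{dist}(Z(t),\mathcal T)$. Since $I\ge\Lambda_*$ off $\mathcal T$, Theorem 1 shows that $\mathcal T$ is nonempty and that

$$P(D(t)\ge r)\le Ce^{-\lambda t}\qquad(r>0,\ 0<\lambda<\Lambda_*). \tag{3.16}$$

(i) Combine (3.16) with (3.1). For every $r>0$, outside an event of probability $O(e^{-\lambda t})$, the whole trajectory after time $t$ stays within $r$ of one point of $\mathcal T$. This gives the almost sure convergence and the upper bound. Proposition 7, at an accessible trap with $\Lambda=\Lambda_*$, gives for small $r$

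$$P(|Z(t)-Z_\infty|>r)\ge e^{-(\Lambda_*+o(1))t}. \tag{3.17}$$

(ii) Choose $L'\in(\zeta,L)$. There are $T$ and $r$ such that $|\phi_T(x)-a|\le e^{-L'T}|x-a|$ whenever $a\in\mathcal T$ and $|x-a|\le r$. On $\{D(t)\le r\}$, therefore,

$$D(t+T)\le e^{-L'T}D(t)+\ell(t)|\Delta(t,T)|.$$

On the complement, use (3.16), Hölder's inequality and the boundedness of all moments. For every $\lambda\in(0,\Lambda_*)$ and large $t$, we get

$$\|D(t+T)\|_p\le e^{-L'T}\|D(t)\|_p+C\ell(t)+Ce^{-\lambda t/p}.$$

Since $L'>\zeta$, this implies $\|D(t)\|_p\le C(\ell(t)+e^{-\lambda t/p})$. By (i), $|Z(t)-Z_\infty|=D(t)$ outside an event of probability $O(e^{-\lambda t})$, for every $\lambda<\Lambda_*$. Hölder's inequality again yields

$$E|Z_n-Z_\infty|^p\le C(\gamma_n^{p/2}+e^{-\lambda s_n})\qquad(0<\lambda<\Lambda_*). \tag{3.18}$$

For $\alpha=1$, we have $s_n=\gamma_0\ln n+O(1)$. The second assertion thus follows from (3.17) and (3.18). For the first, (3.18) with a slightly larger $p$ gives uniform integrability, and (2.1) identifies the limit. □

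### 3.7. *Proof of Theorem 3*

#### 3.7.1. *The action*

We use the following classical finite-time principle (see [1, 9]).

*For fixed $T$, the sets $\{(x,y):|x|\le R,\ S_T(x,y)\le b\}$ are compact, and $S_T(x,y)=0$ exactly when $y=\phi_T(x)$. If $t\to\infty$ and $x_t\to x$, the law of $Z(t+T)$ given $Z(t)=x_t$ satisfies the large deviation principle with speed $1/\gamma(t)$ and rate $S_T(x,\cdot)$.*

Under (A4), it follows from Mogulskii's theorem [8, Theorem 5.1.2] and the contraction principle. Indeed, $\gamma_k/\gamma(t)\to1$ uniformly over the interval. The controlled path depends continuously, in the uniform norm, on $x$ and $\int w$. This holds on all paths when $G$ is constant, and on uniformly Lipschitz paths when $\xi$ is bounded.

We also need three properties of $Q$.

(Q1) *$Q$ satisfies the triangle inequality. If $z$ is a zero, then $Q(z,y)$ and $Q(y,z)$ tend to $0$ as $y\to z$.*

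For the second assertion, follow the straight segment in unit time. By (A4)(ii), this needs only a small control in the range of $\operatorname{Cov}(\xi_n)$, where $\mathcal L(w)=O(|w|^2)$.

(Q2) *If $Q(x,y)=0$, then $V(y)\le V(x)$. The inequality is strict if $y$ is a zero and $x\ne y$.*

Indeed, $\mathcal L(w)\ge c|w|^2$, so (A1)(iii) gives

$$V(\psi_T)+c\int_0^T|h(\psi)|^2\,dt\le V(\psi_0)+C\int_0^T\mathcal L(w)\,dt. \tag{3.19}$$

If $V(y)=V(x)$, then $\int|h(\psi)|^2$ and $\int|\dot\psi|^2$ tend to zero along minimizing paths, and so does $\int|h(\psi)||\dot\psi|$. This is impossible, because each path crosses a fixed shell around $y$ on which $|h|$ is bounded below.

(Q3) *If $a$ is a target and $y\ne a$, then $Q(a,y)>0$.*

This follows from (3.19), since $a$ is a strict local minimum of $V$.

#### 3.7.2. *Lower bound*

We have $t\gamma(t)\to\theta$. Let $z\in\mathcal Z$. By Proposition 7, if $\rho_t\to0$ slowly enough, then

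$$\liminf_t\gamma(t)\ln P(|Z(t)-z|\le\rho_t)\ge-\theta\Lambda(z).$$

For any neighborhood $O$ of $x$, the Markov property and the finite-time principle give

$$\liminf_t\gamma(t)\ln P(Z(t+T)\in O)\ge-\theta\Lambda(z)-S_T(z,x).$$

It remains to optimize over $T$ and $z$.

#### 3.7.3. *Upper bound*

Define

$$J(x)=\lim_{r\to0}\liminf_{t\to\infty}\big[-\gamma(t)\ln P(|Z(t)-x|<r)\big].$$

This function is lower semicontinuous. By Lemma 5(i), its level sets are compact and the upper bound for closed sets holds with rate $J$. The lower bound gives $J\le I$, so we must prove $J\ge I$.

Define the *cost* of a chain $(x_0,\dots,x_k)$ as $J(x_0)+\sum_jS_T(x_{j-1},x_j)$. It has compact level sets. The Markov property and a finite covering give, for each closed set $\mathcal C$ of chains of length $k$,

$$\limsup_t\gamma(t)\ln P\big((Z(t+jT))_{j\le k}\in\mathcal C\big)\le-\inf_{\mathcal C}\text{cost}. \tag{3.20}$$

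We shall twice use the following observation. A bounded chain, infinite in the past or in the future, with $\sum_jS_T(x_{j-1},x_j)<\infty$, has a zero of $h$ as a limit point. Indeed, its set of limit points is nonempty, compact, and mapped into itself by $\phi_T$.

*Step 1. If $J(x)<\infty$, there is a zero $z$ with $J(z)+Q(z,x)\le J(x)$.*

Apply (3.20) to chains of length one ending in shrinking balls around $x$. This gives $x_{-1}$ with $J(x_{-1})+S_T(x_{-1},x)\le J(x)$. Iterating produces a chain infinite in the past, contained in $\{J\le J(x)\}$, all of whose final segments cost at most $J(x)$. Take a zero $z$ among its limit points, and use (Q1) and the lower semicontinuity of $J$.

*Step 2. If $z$ is a zero and $J(z)<\theta\Lambda(z)$, there is $y\ne z$ with $J(y)+Q(y,z)\le J(z)$.*

Suppose not. The zero $z$ is a trap. Apply Proposition 6 with $\Lambda'=\Lambda(z)-\delta>0$ and $J(z)<\theta\Lambda'$. Call a chain *entering* if $x_0\notin B$ and all its other points lie in $\bar B$.

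There is $k_0$ such that every entering chain of length $k_0$ costs more than $J(z)$. Otherwise, a diagonal argument would give an infinite entering chain of cost at most $J(z)$. It would have $z$ as a limit point, and (Q1) would give $J(x_0)+Q(x_0,z)\le J(z)$.

By our supposition, entering chains that end at $z$ also cost more than $J(z)$. Compactness now provides $b\in(J(z),\theta\Lambda')$ and a closed ball $O\subset B$ around $z$ with the following property. An entering chain costs more than $b$ if it has length $k_0$, or if it is shorter and ends in $O$.

Use the decomposition (3.14). For $k<k_0$, (3.20) gives $P(\mathcal A_k,\ Z(t)\in O)\le Ce^{-b/\gamma(t)}$. For $k_0\le k<j_*$, apply (3.20) to the first $k_0$ steps and (3.6) to the rest. We get

$$P(\mathcal A_k)\le C\ell(t)^{-q}\exp\Big(-\frac b{\gamma(t_{k+1})}-\Lambda'kT\Big).$$

For $k=j_*$, (3.6) gives the bound $Ce^{-\Lambda't}$.

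When $\alpha=1/2$, we have $1/\gamma(t)=t/\theta+O(1)$. When $\alpha<1/2$, $1/\gamma(t)$ differs by $O(1)$ from a concave sublinear function. In both cases, since $b<\theta\Lambda'$,

$$\frac b{\gamma(t)}-\frac b{\gamma(u)}\le\Lambda'(t-u)+C\qquad(0\le u\le t).$$

Therefore $P(Z(t)\in O)\le Ct\,\ell(t)^{-q}e^{-b/\gamma(t)}$. The prefactor is polynomial in $1/\gamma(t)$, so $J(z)\ge b$. This is a contradiction.

*Step 3.* Let $J(x)<\infty$. Among the zeros with $J(z)+Q(z,x)\le J(x)$, keep those with the smallest $J$. Among these, choose $z$ with the largest $V$.

Suppose that $J(z)<\theta\Lambda(z)$. Steps 2 and 1 give a point $y\ne z$ and a zero $z'$ such that

$$J(z')+Q(z',y)+Q(y,z)\le J(z).$$

By (Q1), $z'$ is one of the zeros under consideration. Minimality forces $J(z')=J(z)$ and $Q(z',y)=Q(y,z)=0$. Then (Q2) gives $V(z')\ge V(y)>V(z)$, contrary to the choice of $z$.

Thus $J(z)\ge\theta\Lambda(z)$. Moreover, $z$ is accessible because $J(z)<\infty$. Hence $J(x)\ge\theta\Lambda(z)+Q(z,x)\ge I(x)$. □

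### 3.8. *Proof of Theorem 4*

Write $\Lambda=\Lambda(z)$. All zeros are accessible, and $0<Q_z<\infty$ by (Q3) and the nondegeneracy of the noise.

For the gain in (ii), we have $\theta=Q_z/\Lambda$. Every trap $z'$ then satisfies $\theta\Lambda(z')\ge Q_z$, so Theorem 3 gives $I(z)=Q_z$. Since $Q_z/\gamma_n=\sqrt{2\Lambda Q_zn}$, this proves (ii).

We turn to (i). Let $m_1=m_1(n)$ be the first index with $\gamma_{m_1}\le n^{-1/4}$, or $n$ if there is none before $n$. Then $m_1\to\infty$. We shall bring the algorithm to $z$ at a time $m\in[m_1,n]$ and keep it there until time $n$. Fix $\delta>0$. All estimates below hold for large $n$, uniformly in $m$.

*Step 1 (A density bound).* Let $j<k$ be large and $\tau=s_k-s_j$. Suppose that $|x|,|y|\le R$ and $|x-y|\le K'\tau$. Then the density of $Z_k$ at $y$, given $Z_j=x$, is at least

$$\exp(-C\tau/\gamma_{k-1}),\qquad C=C(R,K'). \tag{3.21}$$

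To see this, restrict each intermediate point to the ball of radius $\gamma_{k-1}$ around the corresponding point of the segment from $x$ to $y$, traversed at constant speed in the time $s$. All the required values of the noise are then bounded. The density is thus at least $\prod_{i=j}^{k-1}c(\gamma_{k-1}/\gamma_i)^d$, and each factor is at least $\exp(-C\gamma_i/\gamma_{k-1})$.

*Step 2 (Staying near the trap).* Suppose that $m<n$, and use the coordinates of Section 3.1.2. Let $\Pi_{j,k}=\prod_{i=j}^{k-1}(I+\gamma_iA)$. The norms of $\Pi_{j,k}$ on $E^s$ and of $\Pi_{j,k}^{-1}$ on $E^u$ are at most $Ce^{-c(s_k-s_j)}$.

A sequence $(X_k)_{m\le k\le n}$ solves (1.1), with $X_m^s=x$ and $X_n^u=y$, if and only if

$$X_k^s=\Pi_{m,k}x+\sum_{j=m}^{k-1}\gamma_j\Pi_{j+1,k}f_j^s,\qquad X_k^u=\Pi_{k,n}^{-1}y-\sum_{j=k}^{n-1}\gamma_j\Pi_{k,j+1}^{-1}f_j^u,$$

where $f_j=h(X_j)-AX_j+\varepsilon_{j+1}$. The noise contributions to these sums are Gaussian with variance $O(n^{-1/4})$. For fixed $\rho>0$, they all have norm at most $\rho$ with probability at least $1/2$. On that event, for small $\rho$ and $|x|,|y|\le\rho$, the contraction principle gives a solution with $\sup_k|X_k|\le C_2\rho$. The constant $C_2$ does not depend on $\rho$.

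For fixed $x$, consider the map $X_m^u\mapsto X_n^u$. Use Euclidean norms in which $\langle A_sv,v\rangle\le-c|v|^2$ on $E^s$ and $\langle A_uv,v\rangle\ge c|v|^2$ on $E^u$. Along trajectories that stay within $C_2\rho$ of $z$, the tangent maps preserve the cone $\{|v^s|\le|v^u|\}$. On a $q$-plane in this cone, step $k$ acts on the unstable coordinate as $I+\gamma_k(A_u+O(\rho))$. For small $\rho$, the Jacobian of our map is therefore at most $e^{(\Lambda+\delta)(s_n-s_m)}$ at such trajectories.

Their image contains the ball $\{|y|\le\rho\}$. By the area formula and integration over $x$, the starting points at time $m$ whose trajectories stay within $C_2\rho$ of $z$ until time $n$ form a set of volume at least

$$c\rho^de^{-(\Lambda+\delta)(s_n-s_m)}. \tag{3.22}$$

This random set is independent of $Z_m$. The same conclusion is trivial for $m=n$.

*Step 3 (Reaching the trap).* Let $a$ be a target with $Q(a,z)=Q_z$. For every neighborhood $O_a$ of $a$, there are $C$ and $k_1$ such that

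$$P(Z_k\in O_a)\ge\exp(-Cn^{1/4})\qquad(k_1\le k\le n). \tag{3.23}$$

For $k\le m_1$, this follows from (3.21) with $\tau\in[1,2]$, since $\sup_jE|Z_j|^2<\infty$ by (A1)(i). After time $m_1$, the argument for (3.1) bounds the probability of leaving $O_a$ before time $n$, starting from a smaller ball, by $Cn\exp(-cn^{1/4})$.

Choose a $C^1$ path from $a$ to $z$, with control $w$ and action at most $Q_z+\delta/4$. Let $m'$ satisfy $\rho\le s_m-s_{m'}\le2\rho$. Over the time interval that ends at $s_{m'}$ and has the duration of this path, shift the means of the noise by the values of $w$.

Start in a sufficiently small $O_a$ at the beginning of this interval. Under the shifted law $\tilde P$, the event $\mathcal E=\{|Z_{m'}-z|\le\rho\}$ has probability tending to one. Because the gains are nonincreasing, the relative entropy satisfies

$$H(\tilde P\mid P)=\sum_k\mathcal L(w_k)\le\frac1{\gamma_{m-1}}\sum_k\gamma_k\mathcal L(w_k)\le\frac{Q_z+\delta/2}{\gamma_{m-1}}.$$

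Use the inequality $\ln P(\mathcal E)\ge-[H(\tilde P\mid P)+\ln2]/\tilde P(\mathcal E)$, then (3.23), and finally (3.21) between $m'$ and $m$. If $\rho$ is small enough, the density of $Z_m$ on the ball of radius $C_2\rho$ around $z$ is at least

$$\exp\Big(-\frac{Q_z+\delta}{\gamma_{m-1}}-Cn^{1/4}\Big). \tag{3.24}$$

*Step 4 (Choice of $m$).* Take $C_2\rho\le r$. Put $\tau_m=\Lambda(s_n-s_m)$ and

$$I_n=\min_{m_1\le m\le n}\Big[\frac{Q_z}{\gamma_{m-1}}+\tau_m\Big].$$

By (3.22) and (3.24),

$$\ln P(|Z_n-z|\le r)\ge-\Big(1+\frac\delta{Q_z}+\frac\delta\Lambda\Big)I_n-Cn^{1/4}. \tag{3.25}$$

For $m_1<m\le n$, we have $\tau_{m-1}-\tau_m=\Lambda\gamma_{m-1}$. The definition of $I_n$ therefore gives

$$\Lambda Q_z\ge(\tau_{m-1}-\tau_m)(I_n-\tau_m)_+\ge\int_{\tau_m}^{\tau_{m-1}}(I_n-\tau)_+\,d\tau.$$

Also $\tau_{m_1}\ge I_n-Q_zn^{1/4}$, since $\gamma_{m_1-1}>n^{-1/4}$. Summing over $m$, we find

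$$\Lambda Q_zn\ge\int_0^{\tau_{m_1}}(I_n-\tau)_+\,d\tau\ge\tfrac12\big(I_n^2-Q_z^2\sqrt n\big).$$

Hence $I_n\le(1+o(1))\sqrt{2\Lambda Q_zn}$. Inserting this in (3.25) and letting $\delta\to0$ proves (i). □
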